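\documentclass{article}
\usepackage{geometry,amsthm,amsmath,amssymb,hyperref}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{res}[thm]{Result}

\begin{document}

\title{Quantum eigenvalue transformation reduces to the scalar case on piecewise smooth convex sets inside the unit disc}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Hermitian matrices, qubitization reduces eigenvalue transformation to a scalar approximation problem. We prove such a reduction for non-normal matrices. Fix a compact convex set $\Omega$ in the open unit disc, with non-empty interior and piecewise $C^2$ boundary, and let $h$ be continuous on $\Omega$ and holomorphic inside. Suppose that $n$ queries suffice to block encode $h(z)$ for scalars $z\in\Omega$, with normalization $\alpha$ and error $\epsilon$. Then $\Or(n)$ queries suffice to block encode $h(A)$ for all matrices with numerical range in $\Omega$, with normalization $\Or(\alpha)$ and error $\Or(\epsilon)$. The constants depend only on $\Omega$. Up to these constants, the query complexity of every function at every precision is therefore a polynomial approximation degree in two real variables. If $\Omega$ has no corners, an average of polynomials in the Hamiltonians used by linear combination of Hamiltonian simulation attains the optimum. If $\Omega$ has corners, part of the circuit comes from a duality argument, and we do not bound its gate count. As an application, for $T\ge1$, constant normalization and small $\epsilon$, block encoding $e^{-T\sqrt A}$ takes $\Theta(T^2/\epsilon^2)$ queries for contractions with positive semidefinite Hermitian part. It takes $\Theta(T^2/(\epsilon^2\log(1/\epsilon)))$ queries if the numerical range lies in a fixed sector $|\arg z|\le\phi<\pi/2$.
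\end{abstract}

\tableofcontents

\section{Introduction}

Many quantum algorithms for linear algebra and differential equations apply a function $h$ to a matrix $A$ that is given by a block encoding. When $A$ is Hermitian, the query cost is understood for every $h$. Qubitization spl its the problem into one small problem per eigenvalue~\cite{LC}, and the quantum singular value transformation (QSVT) then implements any bounded polynomial~\cite{GSLW}. Conversely, an algorithm that is run on scalars produces a bounded polynomial. The matrix problem is thus no harder than its $1\times1$ case.

A general matrix has the form $A=L+iH$, where the Hermitian matrices $L$ and $H$ need not commute, and no such splitting is available. An, Childs, Lin and Ying~\cite{ACLY} showed that for $L\succeq0$, linear combination of Hamiltonian simulation (LCHS) can implement the Laplace transform $h$ of an integrable function. The cost of their method, Lap-LCHS, depends on the norm and the tail of that function. They asked how far LCHS extends beyond the exponential, and they observed that non-normal matrices lack a counterpart of qubitization. We address both points at the level of query complexity. The promise on $A$ will be that its numerical range
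\[
W(A)=\{\langle\xi,A\xi\rangle:\norm{\xi}=1\}
\]
lies in a given convex set. The condition $L\succeq0$ says that $W(A)$ lies in the right half-plane.

\subsection{Related works}

LCHS was introduced for $e^{-tA}$ in~\cite{ALL}. Its precision dependence was improved in~\cite{ACL}, and Low and Somma~\cite{LSo} reached $\Or(t\log(1/\epsilon))$ queries. More general functions can be treated by history states~\cite{LSu} or contour integrals~\cite{JA}. A polynomial of degree $d$ that is bounded on the whole unit disc can be applied with $\Or(d)$ queries~\cite{GLS,WLCL}.

Two recent works are closest to ours. Ni and Ying~\cite{NY} use the Weyl calculus to obtain LCHS formulas for functions that are holomorphic near the numerical range. If $h$ and its first two derivatives are bounded by $S$ on the disc of radius $1+\delta$, their cost is $\Or(S\delta^{-1}\log(S/(\delta\epsilon)))$, and they also treat convex sets. Their reduction is to scalar approximation in a Wiener norm, which is stronger than the uniform norm that a scalar algorithm controls. Wang et al.~\cite{WZD} apply a polynomial of degree $d$ on a convex set of diameter $D$ with $\Or(d^2D^{-1}\log(1/\epsilon))$ queries and normalization four times its supremum. They prove an $\Omega(d^2/D)$ lower bound for the worst polynomial.

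These results do not determine the cost of an individual function. For sparse Hermitian matrices, Montanaro and Shao~\cite{MS} proved a lower bound by the approximate degree for each function. For noncommuting inputs, Low~\cite{Low} characterizes the achievable normalization and error by semidefinite constraints that range over the promised matrices. To our knowledge, no reduction of this problem to scalars with only constant losses was known.

Crouzeix's theorem~\cite{Cro,CP} gives such a reduction for the \emph{norm} of $h(A)$: it is at most a constant times the maximum of $|h|$ on $W(A)$. This suggests the following question.

\begin{quote}\textit{Is the quantum query complexity of $h(A)$ also controlled by the scalars in the numerical range?}\end{quote}

\subsection{Contribution and main idea}

Let $Q_\Omega(h;\alpha,\epsilon)$ be the number of queries needed to block encode $h(A)$, with normalization $\alpha$ and error $\epsilon$, for all block-encoded $A$ with $W(A)\subset\Omega$. Let $\deg_\Omega(h;\alpha,\epsilon)$ be the least total degree of a polynomial $p\in\CC[x,y]$ such that
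\begin{equation}\label{eq:deg}
|p(x,y)|\le\alpha\ \text{ for } x^2+y^2\le1,\qquad |p(x,y)-h(x+iy)|\le\epsilon\ \text{ for } x+iy\in\Omega .
\end{equation}
This degree is a lower bound even for algorithms that only have to work on scalars.

\begin{res}[Informal version of Theorem~\ref{thm:main}]
Let $\Omega$ be a compact convex subset of the open unit disc with non-empty interior and piecewise $C^2$ boundary. There is a constant $C$, depending only on $\Omega$, such that
\[
\deg_\Omega(h;C\alpha,C\epsilon)\le Q_\Omega(h;C\alpha,C\epsilon)\le C\deg_\Omega(h;\alpha,\epsilon)
\]
for all $\alpha,\epsilon>0$ and all $h$ that are continuous on $\Omega$ and holomorphic inside.
\end{res}

No logarithmic factor is lost in any of the three resources. The function may be singular on $\partial\Omega$, and $A$ need not be diagonalizable. For smooth sets we also identify an optimal form of the algorithm.

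\begin{res}[Informal version of Theorem~\ref{thm:main}, continued]
If in addition $\Omega$ has no corners, the upper bound is attained by a formula
\begin{equation}\label{eq:ridge}
h(A)\approx\frac1\pi\int_0^\pi P_\theta(H_\theta)\ud\theta,\qquad H_\theta=\cos\theta\,L+\sin\theta\,H,
\end{equation}
in which each $P_\theta$ is a bounded polynomial applied by QSVT.
\end{res}

Up to scaling, the matrices $H_\theta$ are the Hamiltonians $kL+H$ of LCHS. In Section~\ref{sec:app} we also find tight bounds for two problems from~\cite{ACLY}. One of them shows that a corner of $\Omega$ can \emph{divide} the query complexity by $\log(1/\epsilon)$.

The obstacle to the reduction is that $p$ is not holomorphic. Crouzeix's theorem does not apply to it, and \eqref{eq:deg} gives no direct control of an expression $p(L,H)$. Take $\alpha=1$ and $\rho\approx\log(1/\epsilon)/\deg p$. The proof has three steps.
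\begin{enumerate}
\item We restrict $p$ to ellipses inscribed in $\Omega$, extract holomorphic polynomials, and glue them. This gives holomorphic approximations $G_s$ of $h$ on growing neighbourhoods $K_s$ of $\Omega$. The thickness of $K_s$ is about $s\rho$ along smooth arcs and $s^2\rho$ at corners. The last approximation is bounded on a uniform neighbourhood of $\Omega$.
\item We implement the last approximation in the form \eqref{eq:ridge}, by averaging over chords of that neighbourhood.
\item We implement the differences $G_s-G_{s/2}$. If there are corners, we argue by duality. Whenever no short circuit can move a vector $v$ to a vector $u$, there is a similarity transformation that separates the two vectors and keeps the numerical range in $K_s$. Crouzeix's theorem then shows that the matrix elements of the differences between $u$ and $v$ are small.
\end{enumerate}

Several tools are classical. Inscribed ellipses were used for polynomial inequalities by Sarantopoulos~\cite{Sar}. The gluing follows the method of pseudoanalytic extension~\cite{Dyn}, with a damped Cauchy kernel in the spirit of~\cite{Jon}. The second step uses C.~Neumann's double-layer method, which B.~and F.~Delyon~\cite{DD} applied to numerical ranges. It also uses the Weyl calculus and Gaussian smoothing as in~\cite{NY}. For the disc, reductions to Hermitian matrices of this kind are due to~\cite{WLCL}. The third step combines the semidefinite description of query algorithms~\cite{BSS} with weights of multiplicative adversary type~\cite{Spa} and a Combes--Thomas argument~\cite{CT}.

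\subsection{Discussion}

The theorem has three restrictions. First, the constant depends on $\Omega$, and we do not prove uniformity over thin sets or treat arbitrary convex boundaries. Second, $\Omega$ must avoid the unit circle. For the matrices of~\cite{ACLY} with block encoding factor $\alpha_A$, the theorem therefore concerns a half-disc of radius $r\alpha_A$ with fixed $r<1$. Doubling $\alpha_A$ makes our algorithms applicable to all these matrices, but optimality is then relative to the doubled factor. The bounds in Section~\ref{sec:app} hold without this margin. Third, the theorem counts queries. Formula \eqref{eq:ridge} needs polynomially many further gates in its degree. The circuits from the duality argument do not depend on the dimension of $A$, but we give no bound on their size. It would be interesting to remove any of these restrictions.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and collects known facts. Section~\ref{sec:main} constructs the algorithms and proves the main theorem. Section~\ref{sec:app} presents the applications. The scalar decomposition is proved in Appendix~\ref{app:dec}, and the estimates for the applications in Appendix~\ref{app:app}.

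\section{Preliminaries}\label{sec:prelim}

We identify $\CC$ with $\RR^2$ and write $\Lambda=\log(1/\epsilon)$. The set $\Omega$ is always compact and convex, and it contains a disc $B(z_0,w)$. Its closed $\delta$-neighbourhood is $\Omega_\delta$. The functions that are continuous on $\Omega$ and holomorphic inside form the algebra $\mathcal A(\Omega)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\Omega$ and may change between occurrences.

\subsection{Oracles and the scalar lower bound}

An input is a finite-dimensional unitary $U$ together with an orthogonal projector $\Pi$, usually $\Pi=|0\rangle\langle0|\otimes I$. It encodes $A=\Pi U\Pi$, acting on the range of $\Pi$. We absorb the factor $\alpha_A$ into $h$. A query is a controlled use of $U$ or $U^\dagger$. Controlled uses of $R=2\Pi-I$ and input-independent gates are free. A circuit is an $(\alpha,\epsilon)$-block encoding of a matrix if $\alpha$ times its top-left block is within $\epsilon$ of that matrix. Block encodings can be added by a linear combination of unitaries (LCU), which adds their normalizations, errors and query counts.

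The following is the polynomial method~\cite{BBC}.

\begin{lem}\label{lem:lower}
Suppose that an $n$-query circuit, in any one dimension, is an $(\alpha,\epsilon)$-block encoding of $h(A)$ whenever $A=zI$ with $z\in\Omega$. Then $n\ge\deg_\Omega(h;\alpha,\epsilon)$.
\end{lem}
\begin{proof}
Use $U=\left(\begin{smallmatrix}z&t\\ t&-\bar z\end{smallmatrix}\right)\otimes I$ with $z=x+iy$ and $t=\pm\sqrt{1-|z|^2}$. The first entry of the circuit is a polynomial of degree at most $n$ in $x,y,t$, of modulus at most $1$. Average over the sign of $t$, substitute $t^2=1-x^2-y^2$, and multiply by $\alpha$. The result satisfies \eqref{eq:deg}.
\end{proof}

\subsection{Numerical range and Weyl calculus}

Crouzeix and Palencia~\cite{CP} proved that $\norm{g(A)}\le(1+\sqrt2)\max_{W(A)}|g|$ for $g$ holomorphic near $W(A)$. The constant has since been lowered to $2$~\cite{Jin,LSc}, which we do not need. Polynomials are dense in $\mathcal A(\Omega)$. Hence $h(A)$ is defined for $h\in\mathcal A(\Omega)$ and $W(A)\subset\Omega$, and
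\begin{equation}\label{eq:CP}
\norm{h(A)}\le3\max_\Omega|h|.
\end{equation}

The Weyl calculus of $(L,H)$ is a matrix-valued distribution $\mathcal W_A$ on $\RR^2$ that is supported in $W(A)$. It satisfies
\begin{equation}\label{eq:weyl}
\mathcal W_A\big(q(x\cos\theta+y\sin\theta)\big)=q(H_\theta),\qquad \mathcal W_A\big(g(x+iy)\big)=g(A)
\end{equation}
for smooth $q$ and for $g$ holomorphic near $W(A)$. See~\cite{And} and~\cite[Section~3]{NY}.

\begin{lem}\label{lem:ridge}
Let $P_\theta$ be polynomials of degree at most $m$, measurable in $\theta$, with $|P_\theta|\le M$ on $[-1,1]$. Then $\frac1\pi\int_0^\pi P_\theta(H_\theta)\ud\theta$ has a $(4M,0)$-block encoding with $\Or(m)$ queries.
\end{lem}
\begin{proof}
By Carath\'eodory's theorem, the polynomial $\frac1\pi\int_0^\pi P_\theta(x\cos\theta+y\sin\theta)\ud\theta$ is a convex combination of $\Or(m^2)$ polynomials $P_j(x\cos\theta_j+y\sin\theta_j)$ that obey the same bounds. Applying $\mathcal W_A$ gives the same identity for matrices. The matrix $H_\theta=(e^{-i\theta}A+e^{i\theta}A^\dagger)/2$ is block encoded with two queries. Split $P_j$ into the real and imaginary parts of its even and odd parts. QSVT implements each of these with normalization $M$ and $\Or(m)$ queries~\cite{GSLW}. Only the phases depend on $j$, so the terms of the LCU over $j$ share their queries.
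\end{proof}

We call such a circuit a \emph{ridge circuit}. Sums of operators of this form have the same form.

\subsection{Growth and approximation of scalar functions}

\begin{lem}\label{lem:growth}
\begin{enumerate}
\item[(a)] A polynomial of degree $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{d|\lambda|}$ at $\lambda\in\CC$.
\item[(b)] Let $p\in\CC[x,y]$ have degree at most $n$ and be bounded by $1$ on the unit disc. If $a,b\in\RR^2$ and $|a|\le r<1$, then $|p(a+ib)|\le e^{n|b|/(1-r)}$.
\item[(c)] Let $\varphi$ be holomorphic in the upper half of the unit disc and continuous on its closure. If $|\varphi|\le\eta$ on $[-1,1]$ and $|\varphi|\le\eta e^M$ throughout, with $M\ge0$, then $|\varphi(\lambda)|\le\eta e^{2M|\lambda|}$.
\end{enumerate}
\end{lem}
\begin{proof}
By the maximum principle, a trigonometric polynomial of degree $d$ that is bounded by $1$ on $\RR$ is bounded by $e^{d|\Im\vartheta|}$ at $\vartheta\in\CC$. For (a), put $\lambda=\cos\vartheta$ and note that $|\lambda|\ge\sinh|\Im\vartheta|$. For (b), let $\sinh\tau=|b|/(1-r)>0$. The curve $a\cos\vartheta/\cosh\tau+b\sin\vartheta/\sinh\tau$ lies in the unit disc for real $\vartheta$ and equals $a+ib$ at $\vartheta=i\tau$. Part (c) is the two-constants theorem, since the semicircle has harmonic measure at most $\frac4\pi\arctan|\lambda|$ at $\lambda$.
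\end{proof}

We use two further facts about $2\pi$-periodic functions~\cite{Akh}. The de la Vall\'ee Poussin mean $\mathsf V_d$ is an even Fourier multiplier of norm at most $3$ in the uniform norm. It fixes trigonometric polynomials of degree at most $d$, and its output has degree less than $2d$. By Akhiezer's theorem, if $\varphi$ is holomorphic and bounded by $M$ on $|\Im\vartheta|<\delta$, then
\begin{equation}\label{eq:akh}
\max_\RR|\varphi-\mathsf V_d\varphi|\le CMe^{-d\delta}
\end{equation}
with an absolute constant $C$.

\section{Reduction of eigenvalue transformation to the scalar case}\label{sec:main}

\subsection{Formulation}

Call $\Omega$ \emph{admissible} if it is a compact convex subset of the open unit disc, has non-empty interior, and is bounded by finitely many closed $C^2$ arcs. A \emph{corner} is a boundary point at which the tangent jumps.

\begin{thm}\label{thm:main}
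Let $\Omega$ be admissible. There is a constant $C=C(\Omega)$ such that, for all $h\in\mathcal A(\Omega)$ and all $\alpha,\epsilon>0$,
\[
\deg_\Omega(h;\alpha,\epsilon)\le Q_\Omega(h;\alpha,\epsilon),\qquad Q_\Omega(h;C\alpha,C\epsilon)\le C\deg_\Omega(h;\alpha,\epsilon).
\]
One circuit achieves the upper bound in all dimensions. If $\Omega$ has no corners, it can be taken to be a ridge circuit.
\end{thm}

Let $\mathcal Z$ be the set of corners. For $\rho,s\in(0,1]$, define
\begin{equation}\label{eq:K}
\mu(z)=\min\{\rho,\dist(z,\mathcal Z)\},\qquad \sigma_s(z)=s\sqrt{\rho\,(\mu(z)+s^2\rho)},\qquad K_s=\{z:\dist(z,\Omega)<\sigma_s(z)\},
\end{equation}
where $\mu=\rho$ if there are no corners. The open sets $K_s$ increase with $s$, and
\begin{equation}\label{eq:sigma}
s^2\rho\le\sigma_s\le\min\{\sqrt2s\rho,\ \mu+s^2\rho\},\qquad |\sigma_s(z)^2-\sigma_s(z')^2|\le s^2\rho|z-z'|.
\end{equation}
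It follows that $\sigma_s$ is $\frac12$-Lipschitz. It also follows that $\sigma_s(z)$ and $\sigma_s(z')$ agree within a factor $1+D$ whenever $|z-z'|\le D\sigma_s(z)$.

Let $b\ge1$ and $0<s_*\le1/(8b+4)$. A \emph{ladder} for $h$, with parameters $(b,s_*,\rho,\epsilon)$, is a family of holomorphic functions $G_s$ on $K_s$, for $0<s\le s_*$, such that
\begin{equation}\label{eq:ladder}
|G_s-h|\le b\epsilon e^{b\Lambda s}\ \text{ on }\Omega,\qquad |G_s-G_{s/2}|\le b\epsilon e^{b\Lambda s}\ \text{ on }K_{s/2}.
\end{equation}
Every scalar algorithm yields a ladder. The next lemma is proved in Appendix~\ref{app:dec}.

\begin{lem}\label{lem:dec}
For admissible $\Omega$ there are constants $b,s_*,\rho_0,\Lambda_0,c_0$ with the following property. Let $h\in\mathcal A(\Omega)$, $n\ge1$ and $\deg_\Omega(h;1,\epsilon)\le n$. Suppose that $\Lambda\ge\Lambda_0$ and $0<\rho\le\min\{\rho_0,\Lambda/n\}$. Then $h$ has a ladder with parameters $(b,s_*,\rho,\epsilon)$ such that $|G_{s_*}|\le2$ on $\Omega_{c_0\rho}\subset K_{s_*}$.
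\end{lem}

We implement $G_{s_*}$ in Section~\ref{sec:chord} and $h-G_{s_*}$ in Section~\ref{sec:dual}.

\subsection{Chord formula}\label{sec:chord}

For functions holomorphic on $\Omega_\delta$, we need a normalization that involves no derivatives and a logarithm that does not involve $\delta$.

\begin{thm}\label{thm:chord}
Let $\Omega$ be any compact convex subset of the closed unit disc that contains a disc of radius $w$. Let $0<\delta\le1$ and $\Lambda\ge1$, and let $g\in\mathcal A(\Omega_\delta)$ satisfy $|g|\le1$. There is a ridge circuit with $\Or(\Lambda/\delta)$ queries that is a $(C,C\epsilon)$-block encoding of $g(A)$ whenever $W(A)\subset\Omega$. Here $C$ depends only on $w$.
\end{thm}
\begin{proof}
\emph{Averaging over chords.} The set $\Omega_\delta$ has $C^1$ boundary and diameter at most $4$. Let $f$ be continuous on $\partial\Omega_\delta$. If the line $x\cos\theta+y\sin\theta=u$ meets the interior of $\Omega_\delta$, let $q_\theta(u)$ be the sum of the values of $f$ at the two ends of the chord. Otherwise put $q_\theta(u)=0$. Define
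\[
F(x,y)=\frac1\pi\int_0^\pi q_\theta(x\cos\theta+y\sin\theta)\ud\theta .
\]
At an interior point $z$ we have $F(z)=\frac1\pi\oint f(\zeta)\ud_\zeta\arg(\zeta-z)$, so $F$ is harmonic there. As $z$ tends to a boundary point $\zeta$, dominated convergence gives $F(z)\to f(\zeta)+\mathsf Kf(\zeta)$. Here $\mathsf Kf(\zeta)$ is the mean of $f$ at the other end of a chord through $\zeta$ with uniformly random direction. Thus $\mathsf K$ is a Markov operator on $C(\partial\Omega_\delta)$.

\emph{Solving for $f$.} Let $\ell_{\zeta'}(\zeta)$ be the distance from $\zeta$ to the tangent line at $\zeta'$. With respect to arclength in $\zeta'$, the operator $\mathsf K$ has density
\[
\frac{\ell_{\zeta'}(\zeta)}{\pi|\zeta-\zeta'|^2}\ge\frac{\ell_{\zeta'}(\zeta)}{16\pi}.
\]
Hence $\mathsf K^2$ has density at least $(\mathsf K\ell_{\zeta'})(\zeta)/(16\pi)$. We claim that $\mathsf K\ell\ge w^2/(32\pi)$ for each $\ell=\ell_{\zeta'}$. If $\ell(\zeta)\ge w/2$, consider the chords through $\zeta$ that make an angle of at most $w/16$ with the line $\ell=0$. If $\ell(\zeta)<w/2$, consider those that meet $B(z_0,w/2)$, on which $\ell\ge w/2$. In both cases these chords have probability at least $w/(8\pi)$ and end where $\ell\ge w/4$. This proves the claim.

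The density of $\mathsf K^2$ is therefore bounded below, and $\mathsf K^2$ contracts the oscillation of real functions by a factor $1-c(w)$. So $\mathsf K^jg$ converges geometrically to a constant $g_\infty$. The function
\[
f=\tfrac12g_\infty+\sum_{j\ge0}(-\mathsf K)^j(g-g_\infty)
\]
satisfies $f+\mathsf Kf=g$ and $|f|\le C$. For this $f$, we have $F=g$ in the interior of $\Omega_\delta$ and $|q_\theta|\le C$.

\emph{Smoothing.} Let $k$ be the centred Gaussian density on $\RR^2$ with variance $\delta^2/(8\Lambda)$ in each coordinate. Its mass outside $B(0,\delta/2)$ is $\epsilon$. Write $k=k_1+k_2$ with both parts smooth, radial and non-negative, where $k_1$ is supported in $B(0,3\delta/4)$ and $\int k_2\le\epsilon$. Convolving $F$ with $k_j$ replaces $q_\theta$ by its convolution $q_{\theta,j}$ with the marginal of $k_j$. By the mean value property, $F*k_1=(\int k_1)g$ near $\Omega$. The support property of $\mathcal W_A$ and \eqref{eq:weyl} give
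\[
\frac1\pi\int_0^\pi q_{\theta,1}(H_\theta)\ud\theta=\mathcal W_A(F*k_1)=\Big(\int k_1\Big)g(A).
\]
Put $\tilde q_\theta=q_{\theta,1}+q_{\theta,2}$. Since $|q_{\theta,2}|\le C\epsilon$ and $\norm{g(A)}\le3$, the average of $\tilde q_\theta(H_\theta)$ is within $C\epsilon$ of $g(A)$.

As a Gaussian convolution, $\tilde q_\theta$ is entire, with $|\tilde q_\theta(u)|\le Ce^{4\Lambda(\Im u)^2/\delta^2}$. Thus $|\tilde q_\theta(\cos\vartheta)|\le Ce^{16\Lambda}$ for $|\Im\vartheta|\le\delta$. Apply $\mathsf V_d$ with $d=\lceil17\Lambda/\delta\rceil$. By \eqref{eq:akh} this gives polynomials $P_\theta$ of degree less than $2d$ that are within $C\epsilon$ of $\tilde q_\theta$ on $[-1,1]$. Lemma~\ref{lem:ridge} completes the proof.
\end{proof}

\subsection{Algorithm for a ladder}\label{sec:dual}

\begin{thm}\label{thm:ladder}
Let $\Omega$ be admissible and $\Lambda\ge1$, and let $h\in\mathcal A(\Omega)$ have a ladder with parameters $(b,s_*,\rho,\epsilon)$. There is a circuit with at most $C\Lambda/\rho$ queries that is a $(C,C\epsilon)$-block encoding of $(h-G_{s_*})(A)$ whenever $W(A)\subset\Omega$. Here $C$ depends only on $\Omega$ and $b$. If $\Omega$ has no corners, a ridge circuit suffices.
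\end{thm}

At a corner $K_s$ is too thin for Theorem~\ref{thm:chord}, so we use general circuits. Let $\mathcal V=\{I,U,U^\dagger,R\}$ and $S=\sum_{V\in\mathcal V}|V\rangle\langle V|\otimes I\otimes V$. The identity in the middle acts on an ancilla of any finite dimension. Let $\mathcal Q_m$ be the set of noncommutative polynomials
\[
C_mSC_{m-1}S\cdots C_1SC_0,
\]
where the $C_j$ are contractions between ancilla spaces, $C_0$ is a column and $C_m$ is a row. Each element has a $(1,0)$-block encoding with $2m$ queries. Its coefficients have modulus at most $1$. Direct sums of ancilla spaces show that $\mathcal Q_m$ is convex, and it is invariant under multiplication by phases.

\begin{lem}\label{lem:weight}
Fix an input, unit vectors $u,v$, and $t>0$. Put $\eta=\sup_{P\in\mathcal Q_m}|\langle u,Pv\rangle|$. There is a matrix $\Gamma\succ0$ such that
\[
V^\dagger\Gamma V\preceq e^{2t}\Gamma\ \ (V\in\mathcal V),\qquad \langle u,\Gamma^{-1}u\rangle\le2,\qquad \langle v,\Gamma v\rangle\le\eta^2+2e^{-2tm}.
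\]
\end{lem}
\begin{proof}
Define compact convex sets of density matrices by $\mathcal R_0=\{vv^\dagger\}$ and
\[
\mathcal R_{k+1}=\Big\{\sum_VV\omega_VV^\dagger:\ \omega_V\succeq0,\ \sum_V\omega_V\in\mathcal R_k\Big\}.
\]
Two purifications of one state differ by a partial isometry on the ancilla. By induction, each $\omega\in\mathcal R_k$ is therefore the reduced state of a vector $SC_{k-1}\cdots SC_0v$. Optimizing over the row $C_m$ shows that $\langle u,\omega u\rangle\le\eta^2$ on $\mathcal R_m$.

Let $\Phi_k(B)=\max_{\omega\in\mathcal R_k}\Tr(B\omega)$ for $B\succeq0$, and let $B'$ range over the matrices with $B'\succeq V^\dagger BV$ for all $V$. These constraints are strictly feasible. Semidefinite duality and then the minimax theorem give
\[
\Phi_{k+1}(B)=\max_{\omega\in\mathcal R_k}\inf_{B'}\Tr(B'\omega)=\inf_{B'}\Phi_k(B').
\]
Starting from $B_0=uu^\dagger$, we obtain $B_1,\dots,B_m$ with $V^\dagger B_kV\preceq B_{k+1}$ and $\langle v,B_mv\rangle\le\eta^2+e^{-2tm}$.

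Put $\Gamma_k=B_k(I+B_k)^{-1}$ for $k\le m$, and $\Gamma_k=I$ for $k>m$. The function $x/(1+x)$ is operator monotone and each $V$ is unitary, so $V^\dagger\Gamma_kV\preceq\Gamma_{k+1}$ for all $k$. In particular, $\Gamma_k$ increases with $k$. Set
\[
\Gamma=(1-e^{-2t})\sum_{k\ge0}e^{-2tk}\Gamma_k .
\]
Shifting the index proves the first inequality. The other two follow from $\frac12uu^\dagger\preceq\Gamma\preceq B_m+e^{-2tm}I$.
\end{proof}

Extend $A$ to the space of $U$ by $\tilde A=\Pi U\Pi+z_0(I-\Pi)$. If $W(A)\subset\Omega$, then $W(\tilde A)\subset\Omega$, and $g(A)$ is a block of $g(\tilde A)$. The next lemma explains the shape of the sets $K_s$.

\begin{lem}\label{lem:range}
For $\kappa\ge1$ there is $c_1=c_1(\Omega,\kappa)\in(0,1]$ with the following property. Let $W(A)\subset\Omega$ and $t=c_1\rho$, and let $\Gamma\succ0$ satisfy $V^\dagger\Gamma V\preceq e^{2t}\Gamma$ for $V\in\mathcal V$. Then
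\[
W(\Gamma^{\kappa s/2}\tilde A\,\Gamma^{-\kappa s/2})\subset K_s\qquad\text{for }0<s\le1/(2\kappa).
\]
\end{lem}
\begin{proof}
For a matrix $X$, write $X(\lambda)=\Gamma^{-i\lambda/2}X\Gamma^{i\lambda/2}$. The set $\mathcal V$ is closed under adjoints, so $\norm{V(\lambda)}\le e^t$ for $\Im\lambda=\pm1$. By the three-lines theorem this holds for $|\Im\lambda|\le1$. If $Y$ is a product of at most three elements of $\mathcal V$, the singular values of $Y(\lambda)$ then lie in $[e^{-3t},e^{3t}]$. Since $Y^\dagger(\lambda)=Y(\lambda)^{-1}$, we get
\[
\norm{Y(\lambda)^\dagger-Y^\dagger(\lambda)}\le2\sinh3t .
\]
The Hermitian parts $\tilde L,\tilde H$ of $\tilde A$ are fixed linear combinations of such products. Hence $\tilde L(\lambda)$ and $\tilde H(\lambda)$ are within $Ct$ of their adjoints on the strip.

Fix a unit vector $\xi$. Put $x(\lambda)=\langle\xi,\tilde L(\lambda)\xi\rangle$, $y(\lambda)=\langle\xi,\tilde H(\lambda)\xi\rangle$ and $z=x+iy$. The holomorphic functions $x$ and $y$ have imaginary parts bounded by $Ct$ on the strip. Their first and second derivatives are therefore bounded by $Ct$ for $|\Im\lambda|\le1/2$. For real $\lambda$ the conjugation is unitary, so $z(\lambda)\in\Omega$. Let $a=z(0)$.

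Suppose that $a$ is at distance $d$ from a corner. Let $\ell_1,\ell_2$ be the distances to the two tangent lines at that corner. Each $\varphi_j(\lambda)=\ell_j(z(\lambda))$ is non-negative on $\RR$ and has $|\varphi_j''|\le Ct$. Thus $|\varphi_j'(0)|^2\le2Ct\varphi_j(0)\le2Ctd$. The two lines are not parallel, so $|z'(0)|\le C\sqrt{td}$. Together with $|z'(0)|\le Ct$, this gives $|z'(0)|\le C\sqrt{t\mu(a)}$. By Taylor's formula,
\[
|z(i\kappa s)-a|\le C\big(\kappa s\sqrt{t\mu(a)}+\kappa^2s^2t\big)\le\tfrac12\sigma_s(a)
\]
if $c_1$ is small enough. Since $\sigma_s$ is $\frac12$-Lipschitz, $z(i\kappa s)\in K_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Let $s_k=2^{-k}s_*$, and let $J\ge0$ be the least index with $\Lambda s_J\le1$. Put $g_k=G_{s_k}-G_{s_{k-1}}$ and $F=\sum_{k=1}^Jg_k$. Then $h-G_{s_*}-F=h-G_{s_J}$ is bounded by $C\epsilon$ on $\Omega$. By \eqref{eq:CP} it suffices to implement $F$. Let $M_k=b\epsilon e^{2b\Lambda s_k}$, which bounds $g_k$ on $K_{s_k}$. Since $\Lambda s_k>1/2$ for $1\le k\le J$ and $(2b+1)s_*\le1/4$,
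\begin{equation}\label{eq:sums}
\sum_{k=1}^JM_ke^{-(2b+1)\Lambda s_k}=b\epsilon\sum_{k=1}^Je^{-\Lambda s_k}\le C\epsilon,\qquad \sum_{k=1}^JM_k\le C\epsilon^{3/4}.
\end{equation}

Suppose first that there are no corners. Then $K_s\supset\Omega_{s\rho/2}$. Apply Theorem~\ref{thm:chord} to $g_k/M_k$ with $\delta=s_k\rho/2$ and error $e^{-(2b+1)\Lambda s_k}$. The degree is $\Or(\Lambda/\rho)$ for every $k$. Adding the resulting polynomials with weights $M_k$ gives one ridge circuit of that degree, and \eqref{eq:sums} bounds its error and normalization.

In general, put $\kappa=4b+2$, $t=c_1\rho$ and $m=\lceil\Lambda/t\rceil$. We claim that for every input with $W(A)\subset\Omega$ and all unit vectors $u,v$,
\begin{equation}\label{eq:dual}
|\langle u,F(\tilde A)v\rangle|\le C_2(\eta+\epsilon),\qquad \eta=\sup_{P\in\mathcal Q_m}|\langle u,Pv\rangle|.
\end{equation}
If $\eta^2>\epsilon$, this follows from \eqref{eq:CP} and the second bound in \eqref{eq:sums}. Otherwise, take $\Gamma$ from Lemma~\ref{lem:weight}. Then $\langle u,\Gamma^{-1}u\rangle\langle v,\Gamma v\rangle\le6\epsilon$. Write $\nu=\kappa s_k\le1/2$. Lemma~\ref{lem:range}, the Crouzeix--Palencia bound and Jensen's inequality give
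\begin{align*}
|\langle u,g_k(\tilde A)v\rangle|&=\big|\big\langle\Gamma^{-\nu/2}u,\ g_k(\Gamma^{\nu/2}\tilde A\,\Gamma^{-\nu/2})\,\Gamma^{\nu/2}v\big\rangle\big|\\
&\le3M_k(6\epsilon)^{\nu/2}\le CM_ke^{-(2b+1)\Lambda s_k}.
\end{align*}
Summing over $k$ and using \eqref{eq:sums} proves \eqref{eq:dual}.

It remains to turn \eqref{eq:dual} into a circuit. The closure $\overline{\mathcal Q}_m$ is a compact convex set of polynomials. For a fixed input, the minimax theorem gives
\[
\min_{P\in\overline{\mathcal Q}_m}\norm{F(\tilde A)-C_2P}=\max_{\norm{X}_1\le1}\Big(|\Tr XF(\tilde A)|-C_2\sup_{P\in\mathcal Q_m}|\Tr XP|\Big),
\]
where $\norm{\cdot}_1$ is the trace norm. By the singular value decomposition, a functional $\Tr(X\,\cdot)$ with $\norm X_1=1$ is a matrix element between unit vectors in a direct sum of copies of the input. Direct sums preserve the promise because $\Omega$ is convex. So \eqref{eq:dual} bounds the right side by $C_2\epsilon$.

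Each input thus determines a non-empty compact set of polynomials $P$ with error at most $C_2\epsilon$. Taking direct sums shows that any finitely many of these sets intersect. Hence some $P\in\overline{\mathcal Q}_m$ works for all inputs. An element of $\mathcal Q_m$ with sufficiently close coefficients has error at most $2C_2\epsilon$ on all inputs.
\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, scale so that $\alpha=1$, and let $p$ of degree $n$ satisfy \eqref{eq:deg}. If $n=0$, the constant $p$ works by \eqref{eq:CP}. Assume $n\ge1$, and put $C_0=2+2/w$.

\emph{Case 1: $\Lambda\le C_0n$.} If $\Lambda<\max\{1,\Lambda_0\}$, then $\norm{h(A)}\le3(1+\epsilon)\le C\epsilon$ and the zero operator suffices. Otherwise take $\rho=\min\{\rho_0,\Lambda/n\}$, so that $\Lambda/\rho\le Cn$. Lemma~\ref{lem:dec} provides a ladder. Implement $G_{s_*}$ by Theorem~\ref{thm:chord} with $\delta=c_0\rho$, and $h-G_{s_*}$ by Theorem~\ref{thm:ladder}. Their sum is a $(C,C\epsilon)$-block encoding of $h(A)$ with at most $Cn$ queries.

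\emph{Case 2: $\Lambda>C_0n$.} On the circle $|z-z_0|=w$, the function $p$ is a trigonometric polynomial of degree at most $n$. Its coefficients of negative frequency are at most $\epsilon$, because those of $h$ vanish. The remaining terms define a holomorphic polynomial $g$ of degree at most $n$ with $|g-h|\le(n+1)\epsilon$ on the circle, and hence inside it. Apply Lemma~\ref{lem:growth}(a) to $p-g$ on lines through $z_0$. On the unit disc this gives
\[
|p-g|\le(n+2)\epsilon e^{2n/w}\le\alpha':=\epsilon e^{C_0n}<1.
\]
Thus $p-g$ shows that $\deg_\Omega(h-g;\alpha',\epsilon)\le n$, where $\log(\alpha'/\epsilon)=C_0n$. After scaling, Case 1 implements $h-g$ with normalization $C\alpha'\le C$ and error $C\epsilon$.

It remains to implement $g$, which is bounded by $2$ on the unit disc. Let $T_j$ be the Chebyshev polynomial of degree $j\ge1$. The coefficient of $e^{-ij\theta}$ in $2T_j(H_\theta)$ is $A^j$, and $e^{ij\theta}T_j(H_\theta)$ has period $\pi$. Therefore \eqref{eq:ridge} holds exactly for $g$ with
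\[
P_\theta(\cos\vartheta)=g(e^{i(\theta+\vartheta)})+g(e^{i(\theta-\vartheta)})-g(0).
\]
These polynomials have degree at most $n$ and are bounded by $6$, so Lemma~\ref{lem:ridge} applies. If $\Omega$ has no corners, all the terms in both cases have the form \eqref{eq:ridge}.
\end{proof}

By amplitude amplification, the theorem also covers state preparation. Let $\psi$ be a unit vector and let $a>0$ be a known lower bound on $\norm{h(A)\psi}$. For any $\alpha\ge a$, the normalized state can be prepared to error $\epsilon<1$ with $\Or(\alpha/a)$ uses of the state preparation oracle and $\Or((\alpha/a)\deg_\Omega(h;\alpha,ca\epsilon))$ matrix queries.

\section{Applications}\label{sec:app}

We return to two differential equations studied in~\cite{ACLY}. In this section $A$ is any block-encoded contraction with the stated property, and no margin from the unit circle is assumed. The normalization is any fixed, sufficiently large constant $\alpha$. The implied constants and the threshold for $\epsilon$ may depend on $\alpha$ and on the angle $\phi$ below. The proofs are in Appendix~\ref{app:app}, and Table~\ref{tab} compares the bounds with Lap-LCHS.

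\subsection{Linear differential equations with mass matrices}

The equation $Au'=-u$ has the solution operator $e^{-TA^{-1}}$.

\begin{cor}\label{cor:mass}
Let $0<\gamma\le1/8$ and let $\epsilon$ be sufficiently small. Under the promise $L\succeq\gamma I$, an $(\alpha,\epsilon)$-block encoding of $e^{-TA^{-1}}$ can be implemented with $\Or(\gamma^{-1}\log(1/\epsilon))$ queries for every $T\ge0$. For $\gamma\le T\le1/\gamma$, every algorithm needs $\Omega(\gamma^{-1}\log(1/\epsilon))$ queries.
\end{cor}

\subsection{Second-order differential equations}

The decaying branch of $u''=Au$ has the solution operator $e^{-T\sqrt A}$. This function is singular at $0$, which lies on the boundary of the promised set.

\begin{cor}\label{cor:sqrt}
Let $T\ge1$, fix $0<\phi\le\pi/2$, and let $\epsilon$ be sufficiently small. Under the promise that $W(A)$ lies in the closed sector $|\arg z|\le\phi$, the query complexity of an $(\alpha,\epsilon)$-block encoding of $e^{-T\sqrt A}$ is
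\[
\Theta\Big(\frac{T^2}{\epsilon^2}\Big)\ \text{ if }\phi=\frac\pi2,\qquad \Theta\Big(\frac{T^2}{\epsilon^2\log(1/\epsilon)}\Big)\ \text{ if }\phi<\frac\pi2 .
\]
\end{cor}

The case $\phi=\pi/2$ is the promise $L\succeq0$. The factor $T^2/\epsilon^2$ in the Lap-LCHS block encoding is therefore unavoidable at constant normalization. For $\phi<\pi/2$ the singularity sits at a corner, and the saving comes from Lemma~\ref{lem:range}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c}\hline\hline
\textbf{Problem}&\textbf{Method}&\textbf{Normalization}&\textbf{Queries to $A$}\\\hline
$e^{-TA^{-1}}$, $L\succeq\gamma I$&Lap-LCHS&$\Or(\sqrt{T/\gamma})$&$\Or\big(\gamma^{-1}\log^{1+1/\beta}\frac{T}{\gamma\epsilon}\big)$\\
&Corollary~\ref{cor:mass}&$\Or(1)$&$\Theta\big(\gamma^{-1}\log\frac1\epsilon\big)$\\\hline
$e^{-T\sqrt A}$, $L\succeq0$&Lap-LCHS&$\Or(1)$&$\Or\big(T^2\epsilon^{-2}\log^{1/\beta}\frac1\epsilon\big)$\\
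&Corollary~\ref{cor:sqrt}&$\Or(1)$&$\Theta(T^2\epsilon^{-2})$\\\hline
$e^{-T\sqrt A}$, $\phi<\pi/2$&Corollary~\ref{cor:sqrt}&$\Or(1)$&$\Theta\big(T^2\epsilon^{-2}/\log\frac1\epsilon\big)$\\\hline\hline
\end{tabular}
\caption{Block encoding costs for $\alpha_A=1$ and small $\epsilon$. We assume $\gamma\le1/8$ and $\gamma\le T\le1/\gamma$ in the first problem, and $T\ge1$ in the others. The kernel parameter $\beta\in(0,1)$ is that of~\cite{ACLY}.}\label{tab}
\end{table}

\appendix

\section{Constructing a ladder from a scalar approximation}\label{app:dec}

We prove Lemma~\ref{lem:dec}. Let $p$ have degree at most $n$ and satisfy \eqref{eq:deg} with $\alpha=1$. We take $\rho_0$ small and $\Lambda_0$ large in terms of $\Omega$. Since $\Omega$ avoids the unit circle and $n\rho\le\Lambda$, Lemma~\ref{lem:growth}(b) gives
\begin{equation}\label{eq:pbig}
|p|\le e^{C\Lambda}\quad\text{at all points of $\CC^2$ within distance $20\rho$ of }\Omega\subset\RR^2 .
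\end{equation}

For $a\in\partial\Omega$, let $e_a=z_0-a$, and let $\tau_a$ be the counterclockwise unit tangent, taken one-sided at a corner. We have $|e_a|\le2$, and the component of $e_a$ normal to $\tau_a$ is at least $w$. So the bases $(\tau_a,e_a)$ are uniformly well conditioned. Moreover,
\begin{equation}\label{eq:tangent}
\mu(a')\,|\tau_a-\tau_{a'}|\le C|a-a'|\qquad(a,a'\in\partial\Omega).
\end{equation}
Indeed, the shorter boundary arc between $a$ and $a'$ has length at most $C|a-a'|$. If it contains a corner, then $\mu(a')\le C|a-a'|$. Otherwise the tangent is Lipschitz along it.

\subsection{Polynomials on inscribed ellipses}

For a small constant $c_2$, put $v_a=c_2\sqrt{\rho\mu(a)}\,\tau_a$ and
\[
f_a(\vartheta)=a+v_a\sin\vartheta+\rho(1-\cos\vartheta)e_a .
\]
Let $E_a$ be the convex hull of this ellipse. It is a segment if $a$ is a corner. In all cases it contains the parabolic cap
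\[
\Delta_a=\{a+\xi\tau_a+\eta e_a:\ 0\le\eta\le\rho,\ \xi^2\le c_2^2\mu(a)\eta\}.
\]

\begin{lem}\label{lem:ellipse}
If $c_2$ is small enough, then $E_a\subset\Omega$ for all $a\in\partial\Omega$, and there is a holomorphic polynomial $g_a$ of degree at most $C\Lambda$ with $|h-g_a|\le8\epsilon$ on $E_a$.
\end{lem}
\begin{proof}
Let $\ell$ be an affine function with unit gradient that is non-negative on $\Omega$. We first show that
\begin{equation}\label{eq:slope}
\mu(a)\,|\nabla\ell\cdot\tau_a|^2\le C\ell(a).
\end{equation}
This is clear if $\ell(a)\ge\mu(a)$. Otherwise, follow the boundary from $a$ for arclength $t\le\mu(a)$ in either direction. No corner is crossed, so $0\le\ell(a)-t|\nabla\ell\cdot\tau_a|+Ct^2$. Taking $t=\sqrt{\ell(a)\mu(a)}$, or $t\to0$ if $\ell(a)=0$, gives \eqref{eq:slope}.

We have $\ell(z_0)\ge w$ and $\frac12\rho\sin^2\vartheta\le\rho(1-\cos\vartheta)\le\frac12$. Hence
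\[
\ell(f_a(\vartheta))\ge\tfrac12\ell(a)+\tfrac12w\rho\sin^2\vartheta-Cc_2|\sin\vartheta|\sqrt{\rho\ell(a)}\ge0
\]
for small $c_2$. This proves $E_a\subset\Omega$.

Regard $f_a$ as a curve in $\RR^2$ and continue it to $\CC^2$. By \eqref{eq:pbig}, $|p\circ f_a|\le e^{C\Lambda}$ for $|\Im\vartheta|\le1$. The $j$-th Fourier coefficient of $p\circ f_a$ is thus at most $e^{C\Lambda-|j|}$. Truncation shows that $h\circ f_a$ is within $2\epsilon$ of a trigonometric polynomial of degree $d\le C\Lambda$. Therefore $|h\circ f_a-\mathsf V_d(h\circ f_a)|\le8\epsilon$.

As a complex-valued function, $f_a=\beta_0+\beta_+e^{i\vartheta}+\beta_-e^{-i\vartheta}$. For $j\ge1$, the power sum $\beta_+^je^{ij\vartheta}+\beta_-^je^{-ij\vartheta}$ is a monic polynomial of degree $j$ in $f_a$. It is also an eigenfunction of the even multiplier $\mathsf V_d$. So $\mathsf V_d$ maps polynomials in $f_a$ to polynomials in $f_a$ of degree less than $2d$. By density, $\mathsf V_d(h\circ f_a)=g_a\circ f_a$ for such a polynomial $g_a$. The maximum principle extends the estimate from the ellipse to $E_a$.
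\end{proof}

\subsection{Comparing neighbouring polynomials}

\begin{lem}\label{lem:compare}
For every $D\ge1$ there are $C$ and $s_0>0$, depending on $\Omega$ and $D$, with the following property. Let $s\le s_0$ and $z\in\CC$, and let $a,a'\in\partial\Omega$ be within $D\sigma_s(z)$ of $z$. Then
\[
|g_a(z)-g_{a'}(z)|\le C\epsilon e^{C\Lambda s},\qquad |g_a(z)|\le e^{C\Lambda}.
\]
If $z\in\Omega$, then also $|g_a(z)-h(z)|\le C\epsilon e^{C\Lambda s}$.
\end{lem}
\begin{proof}
Every boundary point is within $2s^2\rho$ of a boundary point at which $\mu\ge s^2\rho$. By passing through such a point and enlarging $D$, we may assume in the first estimate that $\mu(a')\ge s^2\rho$. Write $\sigma=\sigma_s(a)$ and $\mu'=\mu(a')$. By \eqref{eq:sigma} and the remark after it,
\begin{equation}\label{eq:scales}
|a-a'|\le C\sigma,\qquad \mu(a)+\sigma\le C\mu',\qquad \sigma\le Cs\sqrt{\rho\mu'} .
\end{equation}
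For a large constant $M$, consider the parabola
\[
\psi(\lambda)=a+\lambda v_a+\eta e_a,\qquad \eta=M(\rho\lambda^2+\sigma).
\]
We show that $\psi(\lambda)\in\Delta_a\cap\Delta_{a'}$ for real $\lambda$ with $\lambda^2\le1/(4M)$. Once $M$ is fixed, we take $s_0$ so small that $\eta\le\rho/2$ on this interval. Then $\psi(\lambda)\in\Delta_a$ by the definition of $v_a$.

Put $\xi=\lambda|v_a|$, so that $\xi^2\le C\mu'\rho\lambda^2$. We have
\[
\psi(\lambda)-a'=\xi\tau_{a'}+\eta e_{a'}+\big[(1-\eta)(a-a')+\xi(\tau_a-\tau_{a'})\big].
\]
By \eqref{eq:tangent} and \eqref{eq:scales}, the bracket has modulus at most $C(\sigma+s\rho|\lambda|)$, where $C$ does not depend on $M$. Since $s\rho|\lambda|\le\rho\lambda^2+\sigma$, this is at most $C\eta/M$. Hence the coordinates $(\xi',\eta')$ of $\psi(\lambda)-a'$ in the basis $(\tau_{a'},e_{a'})$ satisfy
\[
|\eta'-\eta|\le C\eta/M,\qquad \xi'^2\le C(\mu'\rho\lambda^2+\sigma^2+s^2\rho^2\lambda^2)\le C\mu'\eta/M .
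\]
For large $M$, this gives $\eta/2\le\eta'\le2\eta\le\rho$ and $\xi'^2\le c_2^2\mu'\eta'$. So $\psi(\lambda)\in\Delta_{a'}$.

Now regard $\psi$ as a quadratic map from $\CC$ to $\CC$. The polynomial $(g_a-g_{a'})\circ\psi$ has degree at most $C\Lambda$ and is bounded by $16\epsilon$ on a fixed real interval around $0$. By Lemma~\ref{lem:growth}(a), it is bounded by $16\epsilon e^{C\Lambda|\lambda|}$ everywhere. The equation $\psi(\lambda)=z$ has the form
\[
M\rho e_a\lambda^2+v_a\lambda=Z,\qquad |Z|\le C\sigma .
\]
By Vieta's formulas, its smaller root satisfies $|\lambda|^2\le C\sigma/\rho$ and $|v_a||\lambda|\le2|Z|$. The first inequality gives $|\lambda|\le Cs$ if $\mu(a)\le s^2\rho$, and the second gives it otherwise. This proves the first estimate.

The polynomial $g_a$ is bounded by $10$ on the segment $[a,a+\rho e_a]$, and $|z-a|\le C\rho$. The second estimate therefore follows from Lemma~\ref{lem:growth}(a).

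Finally, let $z\in\Omega$. Write $z=a''+\eta e_{a''}$ with $a''\in\partial\Omega$ and $0\le\eta\le1$. By convexity $B(z,\eta w)\subset\Omega$, so $\eta\le D\sigma_s(z)/w\le\rho$ for small $s_0$. Thus $z\in\Delta_{a''}$ and $|h(z)-g_{a''}(z)|\le8\epsilon$. Apply the first estimate to $a$ and $a''$, with $2D/w$ in place of $D$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dec}}

Extend $h$ to a function $\tilde h$ on $\CC$ by setting $\tilde h(z)=g_a(z)$ for $z\notin\Omega$, where $a$ is the point of $\Omega$ nearest to $z$. This extension does not depend on $s$. Take $s_0$ from Lemma~\ref{lem:compare} with $D=8$. Then $|\tilde h|\le e^{C\Lambda}$ on $K_{s_0}$. For each $s\le s_0$ we construct a holomorphic function $G_s$ on $K_s$ with
\begin{equation}\label{eq:Gs}
|G_s-\tilde h|\le C_1\epsilon e^{C_1\Lambda s}\quad\text{on }K_s,
\end{equation}
where $C_1\ge1$ depends only on $\Omega$. This gives \eqref{eq:ladder} with $b=2C_1$ and $s_*=\min\{s_0,1/(8b+4)\}$.

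\emph{Smooth gluing.} Write $\sigma=\sigma_s$, and let $\epsilon_s=C\epsilon e^{C\Lambda s}$ be the bound in Lemma~\ref{lem:compare}. Since $\sigma$ is $\frac12$-Lipschitz, there is a smooth partition of unity $(\chi_j)$ supported in discs $B_j=B(z_j,\sigma(z_j))$, with bounded overlap and $|\nabla\chi_j|\le C/\sigma$~\cite[Section~1.4]{Hor}. Put $h_j=h$ if $B_j\subset\Omega$. Otherwise put $h_j=g_{a_j}$, where $a_j$ is a boundary point nearest to $z_j$. Define
\[
F=\sum_j\chi_jh_j,\qquad \mathcal N=\{z\in K_s:\dist(z,\partial\Omega)\le4\sigma(z)\}.
\]
If $z\in B_j$, then $\sigma(z_j)\le2\sigma(z)$. Hence $F=h$ on $K_s\setminus\mathcal N$. If $z\in\mathcal N\cap B_j$, then either $h_j=h$ or $|a_j-z|\le8\sigma(z)$. In both cases $|h_j(z)-\tilde h(z)|\le\epsilon_s$. Since $\sum_j\bar\partial\chi_j=0$, we obtain
\[
|F-\tilde h|\le\epsilon_s,\qquad |\bar\partial F|\le C\epsilon_s\sigma^{-1}\mathbf 1_{\mathcal N}\qquad\text{on }K_s .
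\]

\emph{Holomorphic correction.} For $\zeta\in\mathcal N$, choose measurably a nearest boundary point $a$ and an outer unit normal $\nu$ at $a$. Put $\zeta^*=a+9\sigma(\zeta)\nu$. Then $|\zeta^*-\zeta|\le13\sigma(\zeta)$, and $\dist(\zeta^*,\Omega)=9\sigma(\zeta)$ by convexity. A point $z$ within $\sigma(\zeta)$ of $\zeta^*$ satisfies $\dist(z,\Omega)\ge8\sigma(\zeta)\ge\sigma(z)$, so it lies outside $K_s$. Consequently
\[
|z-\zeta^*|\ge\tfrac1{15}\big(\sigma(\zeta)+|z-\zeta|\big)\qquad(z\in K_s).
\]
Define, with area measure in $\zeta$,
\[
\Psi(z)=\frac1\pi\int_{\mathcal N}\frac{\bar\partial F(\zeta)}{z-\zeta}\Big(\frac{\zeta-\zeta^*}{z-\zeta^*}\Big)^2\ud^2\zeta\qquad(z\in K_s).
\]
The kernel differs from the Cauchy kernel by a function holomorphic in $z\in K_s$. Thus $\bar\partial\Psi=\bar\partial F$, and $G_s=F-\Psi$ is holomorphic on $K_s$. With $r=|z-\zeta|$, the bounds \eqref{eq:sigma} give $\sigma(\zeta)^2\le\sigma(z)(\sigma(z)+r)$ and $\sigma(\zeta)+r\ge\sigma(z)+r/2$. Therefore
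\[
|\Psi(z)|\le C\epsilon_s\int\frac{\sigma(\zeta)\ud^2\zeta}{r(\sigma(\zeta)+r)^2}\le C\epsilon_s\int_0^\infty\frac{\sigma(z)^{1/2}\ud r}{(\sigma(z)+r)^{3/2}}\le C\epsilon_s .
\]
This proves \eqref{eq:Gs}.

\emph{Bounding the last function.} Put $G=G_{s_*}$. By \eqref{eq:Gs}, $|G|\le e^{C\Lambda}$ on $K_{s_*}$. Since $C_1s_*\le1/16$, we also have $|G-p|\le\epsilon^{1/2}$ on $\Omega$ if $\Lambda_0$ is large. Let $t=s_*^2\rho/4$, and for $a\in\partial\Omega$ consider
\[
\varphi(\lambda)=G(a+t\lambda^2e_a)-p(a+t\lambda^2e_a),\qquad|\lambda|\le1 .
\]
The argument of $G$ is a complex number in $K_{s_*}$. The argument of $p$ is a point of $\CC^2$, with $a$ and $e_a$ read as real vectors. The two readings agree when $\lambda^2$ is real. The function $\varphi$ is holomorphic, is bounded by $e^{C\Lambda}$ by \eqref{eq:pbig}, and is bounded by $\epsilon^{1/2}$ on $[-1,1]$. By Lemma~\ref{lem:growth}(c), there is a constant $c_3>0$ with $|\varphi(iy)|\le1$ for $0\le y\le c_3$.

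A point $z\in\Omega_{c_0\rho}\setminus\Omega$ can be written as $z=a-\eta e_a$ with $a\in\partial\Omega$ and $\eta>0$. A supporting line at $a$ shows that $\eta w\le c_0\rho$. Choose $c_0$ so small that $\eta\le c_3^2t$ and that $\Omega_{c_0\rho}$ lies in both $K_{s_*}$ and the unit disc. Then
\[
|G(z)|\le|p(z)|+|\varphi(i\sqrt{\eta/t})|\le2 .
\]
The same bound holds on $\Omega$, where $|G-p|\le\epsilon^{1/2}$. \qed

\section{Complexity estimates for the applications}\label{app:app}

In the upper bounds, an error $C\epsilon$ is reduced to $\epsilon$ by rescaling $\epsilon$. In the lower bounds, $p$ is the polynomial that Lemma~\ref{lem:lower} obtains from an algorithm with at most $n$ queries, where $n\ge1$. Constants may depend on $\alpha$.

\subsection{Proof of Corollary~\ref{cor:mass}}

The function $h(z)=e^{-T/z}$ is bounded by $1$ for $\Re z>0$. The upper bound is Theorem~\ref{thm:chord} with $\Omega=\{|z|\le1,\ \Re z\ge\gamma\}$, $w=1/4$ and $\delta=\gamma/2$.

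For the lower bound, put $D=4+2\log(\alpha+2)$ and $y_0=\sqrt{T\gamma}/D$. Then $\gamma/D\le y_0\le1/4$. Consider $\varphi(x)=p(x,y_0)-h(x+iy_0)$ on the rectangle $|\Re x|\le3\gamma$, $|\Im x|\le\gamma/(2D)$. There $|x+iy_0|\ge y_0/2$, so $|h|\le e^{12D^2}$. Lemma~\ref{lem:growth}(b) gives $|p|\le\alpha e^{n\gamma}$. Thus $|\varphi|\le Ce^{n\gamma}$ on the rectangle, while $|\varphi|\le\epsilon$ on $[\gamma,2\gamma]$.

At $x=-\gamma/D$ we have $|h|=e^{DT/(T+\gamma)}\ge\alpha+2$ and $|p|\le\alpha$, so $|\varphi|\ge1$. The harmonic measure $\omega>0$ of the slit $[\gamma,2\gamma]$ at this point depends only on $D$. The two-constants theorem gives $1\le\epsilon^\omega Ce^{n\gamma}$. Hence $n\gamma\ge\omega\Lambda-C$. \qed

\subsection{Proof of Corollary~\ref{cor:sqrt}}

Let $\Omega$ be the part of the sector with $|z|\le1/2$, which is admissible. Let $h(z)=e^{-T\sqrt z}$. Put $j=1$ if $\phi=\pi/2$, and $j=2$ otherwise. Integrating $h'$ gives
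\begin{equation}\label{eq:holder}
|h(z+r)-h(z)|\le T\sqrt r\qquad(\Re z\ge0,\ r\ge0).
\end{equation}

\emph{Upper bound.} Replacing $A$ by $A/2$ and $T$ by $\sqrt2T$, we may assume $W(A)\subset\Omega$. There is a constant $C_3\ge1$ such that $\Re z>-C_3s^j\rho$ on $K_s$. For $j=1$ this follows from \eqref{eq:sigma}. For $j=2$ the origin is a corner, so on $K_s$
\[
\Re z\ge|z|\cos\phi-2\sigma_s(z)\ge|z|\cos\phi-2s\sqrt{\rho|z|}-2s^2\rho\ge-Cs^2\rho .
\]
Take $\rho=\Lambda^j\epsilon^2/T^2$ and $G_s(z)=h(z+C_3s^j\rho)$. By \eqref{eq:holder}, both differences in \eqref{eq:ladder} are at most $\sqrt{C_3}\,\epsilon(\Lambda s)^{j/2}$. So $G_s$ is a ladder with $b=\sqrt{C_3}$ and $s_*=1/(8b+4)$. Also $|G_{s_*}|\le1$ on $\Omega_{c\rho}$. Theorems~\ref{thm:chord} and~\ref{thm:ladder} give $\Or(\Lambda/\rho)=\Or(T^2\Lambda^{1-j}/\epsilon^2)$ queries.

\emph{Lower bound.} Now put $\rho=\min\{1/2,\Lambda/n\}$ and $B=T\sqrt\rho/(\epsilon\Lambda^{j/2})$. We show that $B\le C$, and we may assume $B\ge8$. Define
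\[
P(\lambda)=p(0,\rho\lambda)-1\ \text{ if }j=1,\qquad P(\lambda)=p(\rho\lambda^2,0)-1\ \text{ if }j=2 .
\]
For small $\epsilon$, Lemma~\ref{lem:growth}(b) gives $|P|\le e^{3\Lambda}$ on the unit disc. Since $|h(z)-1|\le T\sqrt{|z|}$ on $\Omega$, we have $|P(\lambda)|\le\epsilon(1+B|\Lambda\lambda|^{j/2})$ on $[-1,1]$. Apply Lemma~\ref{lem:growth}(c) to $P(\pm\lambda)/(\Lambda\lambda+i)^{j/2}$ with $\eta=2\epsilon B$ and $M=4\Lambda$. This gives $|P|\le C\epsilon B$ for $|\lambda|\le1/\Lambda$. The function $P$ is even when $j=2$, so the Schwarz lemma yields
\[
|P(\lambda)-P(0)|\le C\epsilon B|\Lambda\lambda|^j\qquad(|\lambda|\le1/\Lambda).
\]
Choose $\lambda>0$ with $B(\Lambda\lambda)^{j/2}=8$. The right side is then $64C\epsilon/B$. The corresponding point $z\in\Omega$ has $T\sqrt{|z|}=8\epsilon$, so $|h(z)-h(0)|\ge4\epsilon$, and the left side is at least $2\epsilon$. Hence $B\le C$, which means $\rho\le C\epsilon^2\Lambda^j/T^2$. For small $\epsilon$ this is less than $1/2$. Therefore $\rho=\Lambda/n$ and $n\ge cT^2\Lambda^{1-j}/\epsilon^2$. \qed

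\end{document}
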